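# A Note on the Representational Hardness of Factored MDPs Whose Variables Do Not Interact

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored Markov decision processes are known to lack succinct optimal policies, under standard assumptions, because their dynamics can carry out a computation. We show that the obstacle remains when the state variables *do not interact at all*. For every fixed rational discount factor, we give a family of MDPs with two actions and a linear reward in which each binary variable depends only on its own previous value and the action, and every conditional probability is $1/4$ or $3/4$. The optimal policy of this family is EXP-complete, and so has polynomial-size circuits only if EXP is contained in P/POLY. Setting a single reward weight to zero turns the optimal policy into a linear threshold function. A second such family gives the corresponding result, with PSPACE in place of EXP, for high-precision approximation of policies and value functions. Both complexity assumptions are necessary.

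## 1 Introduction

A dynamic Bayes net (DBN) can describe a Markov decision process (MDP) with $2^n$ states using about $n$ small tables. Allender, Arora, Kearns, Moore and Russell [1] showed that this economy does not pass to policies: unless PSPACE has polynomial-size circuits, there is a fixed family of such MDPs, with two actions and linear rewards, for which no small circuit is a good policy. Their Bayes net runs the verifier of an Arthur-Merlin game, and they observe that constant indegree is enough for this.

It is natural to blame the edges of the net. They carry information from one variable to another, and they are where the verifier is written down. One might therefore hope for succinct optimal policies when the net has small treewidth or small connected components, or is too noisy to store anything. This raises the question of how much interaction between the variables the lower bound needs.

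In this note we show that, for optimal policies, it needs none. Picture a tray of coins of various values. At each step we either leave the tray alone or pay a fixed fee to turn *all* the coins over. Each coin then turns over by itself, independently of the others, with probability $1/4$ or $3/4$ according to its kind. Finally we collect the value of the coins showing heads. Without the fee, the best policy compares a weighted sum with zero. With the fee, we prove that for a suitable fixed list of coin values, deciding whether to turn the tray is complete for exponential time. This holds for any fixed rational discount factor.

So no polynomial-time algorithm computes these optimal policies, and under an assumption weaker than that of [1], no polynomial-size circuit represents them. Restricting the edges between distinct variables cannot help, since there are no such edges. The price is in the quality of approximation. Our reward weights have polynomially many bits, and our lower bounds concern policies that are optimal, or within $2^{-n^\delta}$ of optimal. Some such price is unavoidable: we will see that the polynomial-factor inapproximability proved in [1] is false for nets without interaction.

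Since the dynamics cannot hold a computation, we place one in the Bellman equation. For the tray of coins, this equation describes a recurrent neural network with one unit per state. We show that a *linear* reward can program these units individually, and that *independent* noise can be made to wire them into any efficiently described graph of bounded degree.

Several earlier results are related. For unrestricted nets, Littman [11] proved that planning is EXP-complete, and Liberatore [10] obtained a lower bound on policy size independently of [1]. More recently, Zhu, Huang and Russell [14] and Feng and Zhong [5] gave MDPs whose dynamics have constant-depth circuits while their optimal value functions or policies do not; in [5] these are NP-complete. All of these constructions use interacting variables.

Hardness with independent components is known when there are many actions. Restless bandits are PSPACE-hard [13], but there the components are supplied with the input and the controller addresses each one separately. Similarly, the operators of STRIPS planning [2] act on each variable separately, but a computation is written into the list of operators. Dyer and Stougie [4] prove hardness for stochastic programs with independent parameters and many decision variables. We know of no earlier hardness result for non-interacting binary variables with a linear reward and a bounded number of actions.

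## 2 Decoupled DBN-Markov Decision Processes

We use the model of [1], writing bits as signs. A DBN-MDP has state space $\{\pm1\}^n$. Given the current state and action, the $n$ variables of the next state are drawn independently, each from a table indexed by the values of its parents. The reward $r$ is a linear function of the state, and the return of a path $q_0,q_1,\ldots$ is $\sum_{t\ge1}\gamma^t r(q_t)$. Throughout, $\gamma\in(0,1)$ is a fixed rational, and all other parameters are rationals written in binary. We write $V^\pi$ for the expected return of a policy $\pi$. The optimal values are the unique solution of

$$Q^*(q,a)=\gamma\,\mathrm{E}\big[r(q')+V^*(q')\mid q,a\big],\qquad V^*(q)=\max_a Q^*(q,a).$$

Call a DBN-MDP *decoupled* if no variable has any parent other than its own previous value and the action. We need only a special case, which we call a *coin MDP*. Its state is $(x,e)$, where the variables $x_1,\ldots,x_{n-1}$ are called *coins* and $e$ is a noisy record of the last action. The actions are $a=+1$ (leave the tray) and $a=-1$ (turn it). The dynamics and reward are

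$$x_i'=a\,x_i\,\nu_i,\qquad e'=a\,\nu_0,\qquad r(x,e)=c_0e+\sum_{i\ge1} c_ix_i .$$

Here the $\nu_i$ are fresh independent random signs with means $\lambda_i\in\{1/2,-1/2\}$, and $\lambda_0=1/2$. A coin is *steady* if $\lambda_i=1/2$ and *contrary* if $\lambda_i=-1/2$. Every table entry is $1/4$ or $3/4$, and the dynamics are determined by the number of coins of each kind.

The signs of the weights are only a convenience. With $C=\sum_{i\ge0}|c_i|$, the *normalized* reward $(r+C)/2C$ lies in $[0,1]$, is a nonnegative combination of indicators of single variables, and has the same optimal policies.

Let $P$ be the noise operator on the coins, $Pf(x)=\mathrm{E}f(x_1\nu_1,\ldots,x_{n-1}\nu_{n-1})$. It maps even functions to even functions and odd functions to odd functions. Let $\mathrm{clip}(t)=\max(-1,\min(1,t))$. Given a linear form $L(x)=\sum_i\ell_ix_i$, the *coin MDP of $L$* has $c_i=\ell_i/\lambda_i$ and $c_0=2$. Its expected next reward under action $a$ is $a(L(x)+1)$.

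**Lemma 1.** *The equation*

$$U=L+\gamma P\,\mathrm{clip}(U)\tag{1}$$

*has a unique solution. In the coin MDP of $L$, for every state $q=(x,e)$,*

$$Q^*(q,+1)-Q^*(q,-1)=2\gamma\,(1+U(x)),\qquad V^*(x,e)-V^*(-x,e)=2\gamma\,\mathrm{clip}(U(x)).$$

*Proof.* The right side of (1) is a contraction in the maximum norm, so there is a unique solution. It is odd, because $-U(-x)$ is also a solution. In the same way, $Z=\max(1,|U|)+\gamma PZ$ has a unique solution, which is even. Put $W=Z+\mathrm{clip}(U)$. For either action,

$$a(L(x)+1)+\gamma\,(PW)(ax)=\gamma PZ(x)+a\,(1+U(x)).$$

Since $|1+U|=\max(1,|U|)+\mathrm{clip}(U)$, the maximum of this over $a$ is $W(x)$. Hence $V^*(x,e)=\gamma W(x)$, and $Q^*(q,a)$ is $\gamma$ times the displayed quantity. Both identities follow. $\square$

If instead $c_0=0$, the same calculation with the even solution of $W=|L|+\gamma PW$ shows that the threshold policy $a=\mathrm{sgn}\,L(x)$ is optimal.

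There is another way to read a coin MDP. Regard the product of all actions so far as a *mode*. The controller then watches a weighted sum of independent two-state chains that it cannot influence, earns that sum times the mode, and pays a fixed cost to change modes. Equations like (1) are familiar in such switching problems (see [6]), and our lower bounds apply to this formulation as well.

## 3 Inhibition Networks

The computations we embed will be presented in the following form. An *inhibition network* is a simple graph of degree at most a constant $d$, with at least two vertices, whose edges are labeled positive or negative, subject to three rules.

- The positive edges form a spanning tree with a root $\rho$. The *level* of a vertex is its depth in this tree, and the *height* $h$ is the largest level.
- Some of the leaves other than $\rho$ are designated *gates*. All other vertices are *supply vertices*.
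- Each negative edge joins two gates whose levels differ by at least 2.

A gate is *true* if no gate of smaller level adjacent to it is true. Thus each gate computes the NOR of its earlier neighbors, as in the lexicographically first maximal independent set problem [3]. The network is *thin* if no level has more than one supply vertex.

A family of networks $G_k$ is *explicit* if its vertices are strings of length $m=\mathrm{poly}(k)$, and in time $\mathrm{poly}(k)$ we can name the root, recognize the vertices, and list the labeled edges at any vertex. It *decides* a language $A$ if from $u\in\{0,1\}^k$ we can compute in polynomial time a gate $g_u$ of $G_k$ that is true exactly when $u\in A$. (For the complexity classes, and the standard facts about them used below, see [12].)

**Lemma 2.** *Every language in* EXP *is decided by an explicit family of thin networks. Every language in* PSPACE *is decided by an explicit family of networks of polynomial height.*

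*Proof.* In both cases we build a NOR circuit for each $u\in\{0,1\}^k$, take the disjoint union over $u$, and make the wires into negative edges. Constants are available, since a NOR gate with no inputs is true and a NOR of that gate is false.

For EXP, use the tableau of a one-tape machine on input $u$. The first row is constant, and each later cell is computed by a circuit of constant size from at most three cells of the preceding row. So fan-in and fan-out are bounded. Name a gate by $u$, its row, its column and its position within the cell, and read the name as a positive integer, so that wires lead from smaller to larger names. Let the supply vertices form a path starting at $\rho$, and attach gate $i$ to the supply vertex of level $2i-1$.

For PSPACE, express $u\in A$ by polynomially many alternating Boolean quantifiers $\forall\exists\cdots\forall\exists$ applied to a polynomial-time predicate. Two levels of NOR gates compute an AND of ORs, so this formula is evaluated by a complete binary NOR tree of polynomial depth. Its leaves are constants, computable in polynomial time from their names. Give rank 1 to the leaves, rank 2 to their parents, and so on, and give rank 0 to the auxiliary gates that feed false leaves. For the supply, take a complete binary tree with one leaf for each possible gate name. Join each actual gate of rank $j$ to its supply leaf by a path of $2j+1$ positive edges. $\square$

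We next show that these networks can be evaluated by weakly coupled analog units, with very little control over the coupling strengths. For $0<\mu\le1$, a *$\mu$-weighting* of a network is a matrix $K$, indexed by vertices and with entries in $[-1,1]$, such that for $v\ne w$:

- if $v$ and $w$ are not adjacent, then $K(v,w)=0$;
- if they are adjacent, then $K(v,w)$ has the sign of their edge and $|K(v,w)|\ge\mu$.

An *equilibrium with gain $\kappa>0$* is an assignment of inputs $I_v$ and outputs $y_v$ satisfying

$$I_v=\kappa\sum_wK(v,w)\,y_w,\qquad y_\rho=2,\qquad y_v=\max(I_v,0)\quad(v\neq\rho).$$

**Lemma 3.** *Let $R=1$ if the network is thin, and $R=(4/\mu)^h$ otherwise. If*

$$\kappa\le\frac{\mu^2}{32(d+1)R},\tag{2}$$

*then there is an equilibrium with all outputs in $[0,2]$. In it, $I_g\ge(\kappa\mu/2)^h$ for every true gate $g$, and $I_g\le-(\kappa\mu/2)^h$ for every false gate $g$.*

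*Proof.* Write $D=d+1$ and $\theta=\kappa\mu/2$. Since $\kappa D\le1/2$, the equations define a contraction on the output vectors with entries in $[0,2]$. This gives the equilibrium.

For $t<h$, let $\alpha_t$ and $\beta_t$ be the smallest and largest outputs of supply vertices at level $t$. Let $Y_t$ be the largest output of any vertex at level $t$ or more. Fix $1\le t\le h$. A vertex of level at least $t$ receives a positive contribution from a level less than $t$ only through a parent at level $t-1$. Hence $Y_t\le\kappa(\beta_{t-1}+DY_t)$, and so

$$Y_t\le2\kappa\beta_{t-1}.\tag{3}$$

Suppose that $0<\beta_{t-1}\le R\alpha_{t-1}$. Let $v$ be a vertex at level $t$ whose negative edges to smaller levels, if any, all lead to vertices with output zero. By (2) and (3),

$$I_v\ge\kappa(\mu\alpha_{t-1}-DY_t)\ge\kappa\alpha_{t-1}(\mu-2D\kappa R)\ge\theta\alpha_{t-1}.\tag{4}$$

For $t<h$, this applies to the supply vertices and gives $\alpha_t\ge\theta\alpha_{t-1}$. With (3), we get $\beta_t/\alpha_t\le(4/\mu)\,\beta_{t-1}/\alpha_{t-1}$. The ratio $\beta_t/\alpha_t$ equals 1 at the root, and equals 1 at every level of a thin network. By induction, then, the supposition holds at every level, and $\alpha_t\ge\theta^t$.

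Now consider the gates in order of level. If $g$ is true and has level $t$, the earlier gates adjacent to it are false, and so have output zero by induction. Then (4) gives $I_g\ge\theta\alpha_{t-1}\ge\theta^h$.

If $g$ is false, it has a true neighbor at some level $t'\le t-2$, whose output is at least $\theta\alpha_{t'-1}$. Repeated use of (3) gives $\beta_{t-1}\le4\kappa^2\beta_{t'-1}\le4\kappa^2R\alpha_{t'-1}$. Also $DY_t\le\beta_{t-1}$. Therefore

$$I_g\le\kappa\big(2\beta_{t-1}-\mu\theta\alpha_{t'-1}\big)\le\kappa^2\alpha_{t'-1}\big(8\kappa R-\mu^2/2\big)\le-\theta^2\alpha_{t'-1}\le-\theta^h.\qquad\square$$

## 4 Decoupled DBN-MDPs Requiring Large Policies

We now construct a coin MDP from an explicit inhibition network. The theorems are stated once the construction is complete.

Equation (1) already describes a network of sorts. Each $x$ is a unit with bias $L(x)$ and activation function $\mathrm{clip}$, and the connection weights are the entries of $\gamma P$. Two things separate it from the networks of Section 3.

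- Every unit is connected to every other, with a positive weight. The signals in a thin network become doubly exponentially small, so even a faint unwanted connection could overwhelm them. We will represent each vertex by a signed set of units, chosen so that unwanted connections cancel *exactly*.
- There are exponentially many biases but only $n-1$ coefficients in $L$. We will use large coefficients to saturate every unit except those whose coins spell out a correct computation of the desired bias. The total influence of the saturated units will turn out to be linear, so it can be subtracted from $L$.

We begin with the connections. Let $T$ be the noise operator on $N$ steady coins, and let $T(\xi,\eta)$ be its transition probabilities.

**Lemma 4.** *For an explicit network $G_k$ there are $N=\mathrm{poly}(k)$, disjoint sets $S_v\subseteq\{\pm1\}^N$ indexed by the vertices, and a function $\sigma:\bigcup_vS_v\to\{\pm1\}$ with the following properties.*

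1. *Each $S_v$ is closed under negation, and $\sigma(-\xi)=-\sigma(\xi)$.*
2. *Given $\xi$, we can find in polynomial time the set $S_v$ containing it, if there is one, and the value $\sigma(\xi)$. Given $v$, we can find in polynomial time some $\xi\in S_v$ with $\sigma(\xi)=1$.*
3. *Let $\psi_w$ equal $\sigma$ on $S_w$ and $0$ elsewhere. There is a $\mu$-weighting $K$ of $G_k$, with $\mu=2^{-d}(3/8)^{N/2}$, such that*
$$T\psi_w(\xi)=K(v,w)\,\sigma(\xi)\qquad\text{for all vertices } v,w\text{ and all }\xi\in S_v.$$

*Proof.* We group the coins in pairs. A pair is *split* if its two coins differ, and its *sign* is the value of its first coin. Under $T$, a pair keeps both its status (split or not) and its sign with probability $9/16$. It keeps its status and reverses its sign with probability $1/16$. It moves to each of the two configurations of the other status with probability $3/16$. The point is that *a pair that changes status forgets its sign*.

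We assign pairs to edges using the superimposed codes of Kautz and Singleton [8]. Let $p$ be the least prime greater than $4dm$. Name each edge $f$ by the $2m$ bits of its endpoints, smaller endpoint first. Read these bits as the coefficients of a polynomial over $\mathbb{F}_p$, and let $J_f\subset\mathbb{F}_p^2$ be the graph of that polynomial. Then $|J_f|=p$ is odd, and the sets of distinct edges share fewer than $2m$ points. Consequently,

$(*)$ no $J_f$ is covered by the sets of $2d$ or fewer other edges.

Use one pair for each point of $\mathbb{F}_p^2$, and $m$ further pairs indexed by $1,\ldots,m$. Thus $N=2(p^2+m)$. For a vertex $v\in\{0,1\}^m$, let

$$\Pi_v=\{i:v_i=1\}\cup\bigcup_{f\ni v}J_f .$$

Let $\chi_f(\xi)$ be the product of the signs of the pairs in $J_f$. For an edge $f=\{v,w\}$ with $v<w$, put $\epsilon_{f,v}=1$ and let $\epsilon_{f,w}$ be the sign of $f$. Define $S_v$ to be the set of $\xi$ such that

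- the split pairs of $\xi$ are exactly those in $\Pi_v$, and
- $\epsilon_{f,v}\chi_f(\xi)$ has the same value for all edges $f$ at $v$.

Let $\sigma(\xi)$ be this common value.

The $m$ extra pairs determine $v$, so the sets are disjoint and easy to recognize. Negating $\xi$ preserves the status of every pair and negates every $\chi_f$, since $p$ is odd. By $(*)$, each edge at $v$ has a pair used by no other edge at $v$, and choosing the signs of these pairs produces a point of $S_v$ with $\sigma=1$. This proves properties 1 and 2.

For property 3, first take $w=v$. If $\xi,\tilde\xi\in S_v$, their coordinatewise product has no split pairs. Multiplying by this product takes $\xi$ to $\tilde\xi$, preserves transition probabilities, maps $S_v$ onto itself, and multiplies $\sigma$ on $S_v$ by $\sigma(\xi)\sigma(\tilde\xi)$. So $\sigma\cdot T\psi_v$ is constant on $S_v$. This constant is $K(v,v)$, and it lies in $[-1,1]$ because $T$ is an averaging operator.

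Now let $w\ne v$ and $\xi\in S_v$. For each edge $f$ at $w$ that does not meet $v$, use $(*)$ to choose a pair $j(f)\in J_f$ that is used by no other edge at $v$ or $w$. This pair is unsplit in $\xi$ and belongs to $\Pi_w$. Hence, among points $\eta$ whose set of split pairs is $\Pi_w$, the probability $T(\xi,\eta)$ does not depend on the signs of the pairs $j(f)$.

If $v$ and $w$ are not adjacent, every edge at $w$ has such a pair. Reversing all their signs is a bijection of $S_w$ that preserves $T(\xi,\cdot)$ and negates $\sigma$. Thus $T\psi_w(\xi)=0$.

Suppose instead that $v$ and $w$ are joined by an edge $f_0$. For each choice of signs of the other pairs, exactly one choice of signs of the $\deg(w)-1$ pairs $j(f)$ puts $\eta$ in $S_w$. For that choice $\sigma(\eta)=\epsilon_{f_0,w}\chi_{f_0}(\eta)$, and $\chi_{f_0}$ does not involve the pairs $j(f)$. Hence

$$T\psi_w(\xi)=2^{1-\deg(w)}\,\epsilon_{f_0,w}\sum_\eta T(\xi,\eta)\,\chi_{f_0}(\eta),$$

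where $\eta$ ranges over all points whose set of split pairs is $\Pi_w$. The sum factors over the pairs. A pair in $J_{f_0}$ contributes $9/16-1/16=1/2$ times its sign in $\xi$. Any other pair contributes $5/8$ if $\Pi_v$ and $\Pi_w$ agree on it, and $3/8$ if they do not.

The signs multiply to $\chi_{f_0}(\xi)=\epsilon_{f_0,v}\sigma(\xi)$, and $\epsilon_{f_0,v}\epsilon_{f_0,w}$ is the sign of $f_0$. So $T\psi_w(\xi)$ is the product of $\sigma(\xi)$, the sign of $f_0$, and a number in $[\mu,1]$ that depends only on $v$ and $w$. $\square$

We turn to the biases. The next lemma provides two units for each $\xi\in\{\pm1\}^N$, indexed by a sign $\tau$, and lets a circuit choose their biases.

**Lemma 5.** *Suppose we are given an integer $M_0$ in unary and a Boolean circuit for a function $b:\{\pm1\}^N\times\{\pm1\}\to\{\pm1,\pm2\}$ that satisfies $b(-\xi,-\tau)=-b(\xi,\tau)$. Put*

$$\phi_\xi(t)=\mathrm{clip}\big(b(\xi,1)+t\big)+\mathrm{clip}\big(b(\xi,-1)+t\big).$$

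*In polynomial time we can construct an integer $M\ge M_0$, a linear form $L$ on $N+M$ steady and $M$ contrary coins, and a circuit for a map $(\xi,\tau)\mapsto x(\xi,\tau)$, such that the solution of (1) satisfies*

$$U(x(\xi,\tau))=b(\xi,\tau)+s(\xi).$$

*Here $s$ is the unique solution of*

$$s(\xi)=\kappa\sum_\eta T(\xi,\eta)\,\phi_\eta(s(\eta)),\qquad\kappa=\gamma\,(3/16)^M.\tag{5}$$

*Proof.* Write $b=(3b_1+b_2)/2$, where $b_1$ and $b_2$ take values $\pm1$. Both are odd functions. Take an AND/OR/NOT circuit for $b_1(\cdot,1)$ and $b_2(\cdot,1)$, with $+1$ meaning true. Replace $\mathrm{AND}(l,l')$ by $\mathrm{Maj}(l,l',-\tau)$, replace $\mathrm{OR}(l,l')$ by $\mathrm{Maj}(l,l',\tau)$, and replace constants by $\pm\tau$. The new circuit computes odd functions and is correct when $\tau=1$, so it is correct everywhere. Let $\Gamma$ be its number of majority gates, after adding enough unused gates that $M=N+1+2\Gamma$ is at least $M_0$.

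The coins are $x=(\xi,z,\bar z)$. The $N$ coins $\xi$ and the $M$ coins $z$ are steady, and the $M$ coins $\bar z$ are contrary. The vector $z$ consists of inputs $(\zeta,\tau)\in\{\pm1\}^{N+1}$ for the circuit, together with an output coin and a slack coin for each gate. Every wire of the circuit then corresponds to a *literal*, meaning a coin of $z$ or its negative.

List the following linear forms $F_1,\ldots,F_\ell$, in three blocks and in this order:

1. $z_j-\bar z_j$, for $j=1,\ldots,M$;
2. $l_1+l_2+l_3-2l_4-l_5$, for each gate with input literals $l_1,l_2,l_3$, output coin $l_4$ and slack coin $l_5$;
3. $\xi_i-\zeta_i$, for $i=1,\ldots,N$.

For any values of its inputs, the form of a gate vanishes for exactly one of the four settings of $(l_4,l_5)$, and in that setting $l_4$ is the majority. Call $x$ *consistent* if all the forms vanish. For each $(\xi,\tau)$ there is exactly one consistent point, and this is our $x(\xi,\tau)$. Let $B(x)$ be the linear form obtained by substituting the two output literals into $(3b_1+b_2)/2$. Then $|B|\le2$ everywhere, and $B(x(\xi,\tau))=b(\xi,\tau)$.

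As in the usual reduction to knapsack [7], we combine the constraints as the digits of one number:

$$\Lambda=\sum_{i=1}^\ell10^{\ell+1-i}F_i .$$

Each $F_i$ takes even values in $[-6,6]$. So at an inconsistent point, $\Lambda$ has the sign of the first nonzero form, and $|\Lambda|\ge10(2-6/9)>13$.

We claim that at every consistent $x$, with the convention $\mathrm{sgn}\,0=0$,

$$P(\mathrm{sgn}\,\Lambda)(x)=H(x),\quad\text{where}\quad H(x)=\frac12\sum_{j=1}^M\Big(\frac38\Big)^{j-1}z_j+\Big(\frac38\Big)^M4^{-\Gamma}\sum_{i=1}^N2^{-i-1}\xi_i .\tag{6}$$

Let $x'$ be the result of applying the noise to $x$. We split the expectation according to the block containing the first form that is nonzero at $x'$.

Since $z_j=\bar z_j$, the pair $(z_j',\bar z_j')$ equals $(z_j,-z_j)$ with probability $9/16$ and $(-z_j,z_j)$ with probability $1/16$. It equals each of $(1,1)$ and $(-1,-1)$ with probability $3/16$. So the $j$th form vanishes with probability $3/8$ and has expected sign $z_j/2$, independently for different $j$. The first block therefore contributes the first sum in (6).

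Given that the first block vanishes, $z'$ is *uniform* and independent of $\xi'$. The second block then contributes nothing, because negating $z'$ negates all its forms. It vanishes with probability $4^{-\Gamma}$, whatever the values of $\zeta'$ and $\tau'$.

Given that the first two blocks vanish, $\zeta'$ is still uniform and independent of $\xi'$. So the forms of the third block are independent. The $i$th vanishes with probability $1/2$ and has expected sign $\mathrm{E}(\xi_i'-\zeta_i')/2=\xi_i/4$. This gives the second sum and proves (6).

The function $H$ is a linear form, and its coefficients are positive and sum to less than 1. Define

$$L=\Lambda+B-\gamma H .$$

By (1), $|U-\Lambda|\le|B|+\gamma|H|+\gamma\le4$ everywhere. So $\mathrm{clip}(U)=\mathrm{sgn}\,\Lambda$ at every inconsistent point. The noise takes $x(\xi,\tau)$ to $x(\eta,\tau')$ with probability $(3/16)^MT(\xi,\eta)$. Evaluating (1) at $x=x(\xi,\tau)$ and using (6), we find

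$$U(x)=b(\xi,\tau)-\gamma H(x)+\gamma H(x)+\kappa\sum_{\eta,\tau'}T(\xi,\eta)\,\mathrm{clip}\big(U(x(\eta,\tau'))\big).$$

The last term does not depend on $\tau$. Calling it $s(\xi)$, we obtain the stated formula for $U$, and substituting that formula back into the last term gives (5). The solution of (5) is unique because each $\phi_\eta$ is 2-Lipschitz and $2\kappa<1$. $\square$

It remains to put the pieces together. Let $G_k$ be either of the families of Lemma 2, deciding a language $A$. Take $S_v$, $\sigma$, $K$ and $\mu$ from Lemma 4. Define $b$ by the following table, whose last column lists the resulting activation function.

| Position of $\xi$ | $b(\xi,\tau)$ | $\phi_\xi(t)$ for $-1\le t\le1$ |
|---|---|---|
| in no $S_v$ | $2\tau$ | $0$ |
| in $S_\rho$ | $2\sigma(\xi)$ | $2\sigma(\xi)$ |
| in $S_v$, $v\ne\rho$ | $2\tau$ if $\tau=\sigma(\xi)$, and $\tau$ otherwise | $\sigma(\xi)\max(\sigma(\xi)t,0)$ |

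By Lemma 4, $b$ is odd and computable in polynomial time. Apply Lemma 5, with $M_0$ large enough that $\kappa$ satisfies (2). A value $M_0=\mathrm{poly}(k)$ suffices, because the network is thin or has polynomial height. Note that $b$, $K$ and $\mu$ do not depend on $M_0$. Let $\mathcal{M}_k$ be the coin MDP of the resulting form $L$. It is constructed from $k$ alone, in time $\mathrm{poly}(k)$.

Let $(I_v,y_v)$ be the equilibrium of Lemma 3 for this $K$ and $\kappa$, and put

$$\psi=\sum_vy_v\psi_v,\qquad s=\kappa T\psi .$$

Then $|s|\le2\kappa\le1$, and Lemma 4 gives $s=\sigma I_v$ on $S_v$. Each row of the table now shows that $\phi_\xi(s(\xi))=\psi(\xi)$. So $s$ is the solution of (5).

Given $u\in\{0,1\}^k$, compute the gate $g=g_u$, a point $\xi\in S_g$ with $\sigma(\xi)=1$, and the state $q_u=(x_u,1)$, where $x_u=x(\xi,-1)$. Since $b(\xi,-1)=-1$, we have $U(x_u)=-1+I_g$. Lemma 1 then gives

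$$Q^*(q_u,+1)-Q^*(q_u,-1)=2\gamma I_g,\tag{7}$$

$$V^*(x_u,1)-V^*(-x_u,1)=-2\gamma+2\gamma\max(I_g,0).\tag{8}$$

By Lemma 3, $I_g$ is positive if $u\in A$ and negative otherwise. This brings us to the main result.

**Theorem 1.** *For every rational $\gamma\in(0,1)$ there is a family of coin MDPs $\mathcal{M}_k$, constructible in time polynomial in $k$, with the following properties.*

1. *Given $1^k$ and a state of $\mathcal{M}_k$, it is* EXP*-complete to decide whether the action $+1$ is optimal.*
2. *Unless* EXP *is contained in* P/POLY*, for every constant $c$ there are infinitely many $k$ such that no circuit of size $k^c$ computes a policy for $\mathcal{M}_k$ that attains the optimal return from even one start state.*

*Conversely, if* EXP *is contained in* P/POLY*, then every DBN-MDP has an optimal policy computed by a circuit of size polynomial in its description.*

Because EXP contains PSPACE, the assumption in part 2 follows from the one made in [1]. The converse shows that it cannot be weakened further. It also shows that coin MDPs have succinct optimal policies only if *all* DBN-MDPs do. Part 1, with the time hierarchy theorem, rules out polynomial-time algorithms with no assumption.

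*Proof.* A DBN-MDP can be written out explicitly and solved by linear programming in exponential time. So deciding whether an action is optimal, given the MDP, the state and the action, is in EXP. If this problem has polynomial-size circuits, hardwiring the description of the MDP gives the converse.

Now apply the construction to thin networks deciding an EXP-complete language $A$. By (7), the unique optimal action at $q_u$ is $+1$ if $u\in A$, and $-1$ otherwise. The map $u\mapsto q_u$ takes polynomial time, which proves part 1.

For part 2, the Bellman equations give, for any policy $\pi$,

$$V^*(q_0)-V^\pi(q_0)=\mathrm{E}_\pi\sum_{t\ge0}\gamma^t\big(V^*(q_t)-Q^*(q_t,\pi(q_t))\big).$$

Every term is nonnegative, and in a coin MDP every state has positive probability at time 1. So a policy that is optimal from one start state takes an optimal action at every $q_u$. If such policies had circuits of size $k^c$ for all large $k$, then $A$, and with it all of EXP, would be in P/POLY. $\square$

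We close by asking how much of this survives approximation. The polynomial factor of [1] cannot. Consider a decoupled MDP with reward $\sum_ir_i(q_i)$, where each $r_i\ge0$. Let $V_i$ be the optimal value function of the two-state MDP formed by variable $i$ alone. At each state, act optimally for the variable whose current $V_i$ is largest. The function $\max_iV_i$ is at most its own one-step backup under this succinct policy, so the policy earns at least $\max_iV_i\ge V^*/n$. Moreover, for fixed $\gamma$, two actions and rewards in $[0,1]$, sparse sampling [9] gives succinct randomized policies with any constant additive error, whatever the net. At high precision, however, the lower bound persists, and it rests on exactly the assumption used in [1].

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$ and $\delta>0$. There is a polynomial-time constructible family of coin MDPs, with rewards normalized to $[0,1]$, for which the following holds, where $n$ is the number of variables. Unless* PSPACE *is contained in* P/POLY*, no family of polynomial-size circuits computes either*

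- *policies whose return is within $2^{-n^\delta}$ of optimal from every state, or*
- *functions that are within $2^{-n^\delta}$ of $V^*$ at every state.*

*Conversely, if* PSPACE *is contained in* P/POLY*, then every DBN-MDP with discount factor $\gamma$ and rewards in $[0,1]$ has circuits of both kinds, for any accuracy $\varepsilon$, of size polynomial in its description and $\log(1/\varepsilon)$.*

*Proof.* Apply the construction to networks of polynomial height $h$ deciding a PSPACE-complete language $A$. Normalizing the reward divides the differences (7) and (8) by $2C$, where $C\le2^{\mathrm{poly}(k)}$. Put

$$\Delta=\frac{\gamma}{C}\Big(\frac{\kappa\mu}{2}\Big)^h\ge2^{-\mathrm{poly}(k)}.$$

By Lemma 3, the wrong action at $q_u$ now loses at least $\Delta$. The difference (8) becomes exactly $-\gamma/C$ when $u\notin A$, and at least $-\gamma/C+\Delta$ when $u\in A$.

Add coins of weight zero until $2^{-n^\delta}<\Delta/4$. This changes no values, and $n$ remains polynomial in $k$. A policy of the stated accuracy must take the correct action at every $q_u$. An approximation to $V^*$ of the stated accuracy determines the difference (8) with error less than $\Delta/2$. Polynomial-size circuits for either would therefore put $A$ in P/POLY.

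For the converse, truncating the return after $O(1+\log(1/\varepsilon))$ steps changes $Q^*$ by at most $(1-\gamma)\varepsilon/2$. The truncated values can be computed in polynomial space by depth-first recursion. Their maximum over actions is within $\varepsilon$ of $V^*$, and the policy that is greedy for them loses at most $\varepsilon$. If PSPACE is contained in P/POLY, both have circuits of the stated size. $\square$

Our methods do not settle the intermediate case of decoupled MDPs with two actions in which both $1/\varepsilon$ and $1/(1-\gamma)$ are polynomial in $n$.
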